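\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Uniform Online Inference for Contextual Bandits via\\ Stochastic Gradient Descent under Discontinuous Policies}
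\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted stochastic gradient descent in a contextual bandit whose policy is driven by the current iterate. The central limit theorem of Chang, Chen, Lai, Li, Liu and Zhang for the averaged iterate needs the policy to be continuous at the true parameter, which excludes $\varepsilon$-greedy with tied arms. Under moment and small-ball conditions on the gradient noise, we remove every continuity requirement on the policy and the weights. A Hessian-weighted average of the iterates satisfies a Berry--Esseen bound that is uniform over the parameter and over all measurable, time-varying policies with exploration bounded below. For least squares with step sizes of order $t^{-\alpha}$, the rate is $t^{-(1-\alpha)/2}\log^2t$, and it is sharp up to the logarithm. Plug-in confidence intervals have the same accuracy. The ordinary average is also asymptotically normal about its mean, but at a tie its bias can be of exact order $t^{-\alpha/2}$, so that it is not even $\sqrt t$-consistent.
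\end{abstract}

\section{Introduction}

In a contextual bandit, an agent sees a covariate $X_t$, takes an action $A_t$ and receives a reward $Y_t$. An agent that fits its reward model by stochastic gradient descent (SGD) need not store past data. It draws $A_t$ from a policy $\pi(X_t,\theta_{t-1})$ and updates
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_tg_t,\qquad g_t=w_t\nabla\ell(\theta_{t-1};\zeta_t),\qquad \eta_t=\eta_0t^{-\alpha},\quad \alpha\in(1/2,1),
\end{equation}
where $\zeta_t=(X_t,A_t,Y_t)$, $\ell$ is a loss and $w_t$ is a weight. The goal is a confidence interval for the true parameter $\theta^*$ that can be maintained online as well.

The main theorem of \citet[Theorem 3.1]{chang} states that the average $\bar\theta_t=t^{-1}\sum_{s=0}^{t-1}\theta_s$ satisfies
\begin{equation}\label{eq:old}
\sqrt t(\bar\theta_t-\theta^*)\overset{d}{\to}\N(0,H^{-1}SH^{-1}).
\end{equation}
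Here $H$ and $S$ are the Hessian and the gradient covariance under the limiting policy $\pi(\cdot,\theta^*)$. Their Assumptions 3 and 5 ask that, at $\theta^*$, the Hessian be Lipschitz in the parameter of the policy and the policy be continuous in total variation. Both can fail for the $\varepsilon$-greedy policy when two arms have the same parameter, which is the null hypothesis of no treatment effect. For this case \citet{chang} change the policy by a Hodges-type threshold, and they point out that the resulting limit theorem is not uniform in $\theta^*$.

We show that the policy can be left as it is. At a tie, the $\varepsilon$-greedy policy keeps switching between the arms. However, the iterate forgets its past in about $1/\eta_t$ steps. A run of length $t$ thus consists of about $t^{1-\alpha}$ nearly independent stretches, over which the fluctuations of the policy average out. We prove that this forgetting holds, with the same constants, for every measurable policy. What must change is the way the iterates are averaged. We use
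\begin{equation}\label{eq:est}
\tilde\theta_t=\Big(\sum_{s=1}^th_s\Big)^{-1}\sum_{s=1}^th_s\theta_{s-1},\qquad h_s=w_s\nabla^2\ell(\theta_{s-1};\zeta_s).
\end{equation}
The first sum is already needed for plug-in inference, so \eqref{eq:est} costs one more running sum. Our contributions are the following.
\begin{itemize}
\item We prove asymptotic normality of $\tilde\theta_t$ for general weights, with no continuity or convergence of the policy, and with a uniform Berry--Esseen bound (Theorem~\ref{thm:main}). For continuous policies the limit is the one in \eqref{eq:old}. Plug-in intervals are uniformly valid, ties and near-ties included (Corollary~\ref{cor:ci}).
\item The term $t^{-(1-\alpha)/2}$ in the bound cannot be improved (Theorem~\ref{thm:sharp}).
\item The ordinary average $\bar\theta_t$ satisfies a uniform Berry--Esseen bound about its own mean. For the unmodified $\varepsilon$-greedy policy at a tie, in linear regression with an intercept, that mean is at distance of order $t^{-\alpha/2}$ from $\theta^*$ unless the weights are inverse probabilities. In the same model we find the limit law of $\tilde\theta_t$ in closed form. With constant weights it does not depend on $\varepsilon$ (Theorem~\ref{thm:tie}).
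\end{itemize}
In exchange, we ask more of the noise than \eqref{eq:old} does. We need fourth moments, or all moments if the loss is only locally strongly convex. We also need a small-ball condition, without which the theorem is false (Remark~\ref{rem:necessary}).

Section~\ref{sec:setup} describes the model, Section~\ref{sec:theory} states the general results, and Section~\ref{sec:examples} applies them to regression. All proofs are in the appendices.

\subsection{Related works}

\paragraph{Inference for SGD}
Averaging goes back to \citet{ruppert} and \citet{polyak}. Berry--Esseen bounds for the average are given by \citet{shao} and, for linear recursions, by \citet{butyrin}. These results linearize the recursion around one fixed matrix, and in that setting faster rates than ours are possible. No such matrix need exist here. \citet{zhanghuo} found a bias of the order of the square root of the step size for nonsmooth contractive recursions with constant steps. The bias in Theorem~\ref{thm:tie} is of the same kind, although our drift and noise law may both be discontinuous. Combining estimates with Hessian weights is a known device for batched data \citep{lin,schifano}.

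\paragraph{Inference in online decision-making}
The closest work is \citet{chang}, which extends the inverse probability weighted SGD of \citet{chen}. \citet{shen} analyze the last iterate with steps of order $1/t$ under $\varepsilon$-greedy rules. They allow vanishing exploration and dependent covariates, which we do not. For offline estimators, \citet{zhang20} show that least squares can be non-normal at a tie. \citet{zhang21} obtain uniformly valid regions under general history-dependent policies by using square-root importance weights. \citet{guo} treat misspecified models when the scaled inverse propensities converge. Another line of work designs particular algorithms that satisfy the stability condition of \citet{lai}; see \citet{praharaj} and, with a Berry--Esseen bound for multi-armed bandits, \citet{halder}. Our Proposition~\ref{prop:plugin} shows that stability is automatic for policies driven by \eqref{eq:sgd}. In particular, no importance weights are needed.

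\paragraph{Processes with measurable coefficients}
Our forgetting bound rests on a discrete version of the estimate of \citet{krylov}. Earlier discrete versions include \citet{kuo} and \citet{arroyo}. We need one that allows time dependence, drift and unbounded increments, and we prove it in Appendix~\ref{app:aux}. The proof adapts the sliding paraboloids of \citet{savin} and the stacked covering argument presented in \citet{imbert}.

\section{Problem Setup}\label{sec:setup}

The action set $\A$ is finite. The vectors $(X_t,\{Y_t(a)\}_{a\in\A})$ are i.i.d., and $Y_t=Y_t(A_t)$. A parameter $\theta\in\R^d$ has one block $\theta^{(a)}\in\R^p$ for each arm. The action is drawn from $\pi_t(X_t,\theta_{t-1})$, the weight is $w_t=w_t(\theta_{t-1};X_t,A_t)$, and $\theta_t$ follows \eqref{eq:sgd} from a deterministic point $\theta_0$. The maps $\pi_t$ and $w_t$ are only assumed to be Borel. They may change with $t$ and may use fresh coin flips. Standard weights are proportional to a power of the probability of the chosen action. The powers $0$, $-1/2$ and $-1$ are called \texttt{vanilla}, \texttt{sqrt-IPW} and \texttt{IPW}.

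In \eqref{eq:est} we allow $h_t$ to be any positive semidefinite matrix computed in round $t$. The only structure that the general results use is
\[
(g_t,h_t)\text{ is a Borel function of }(t,\theta_{t-1},\omega_t),\text{ where }\omega_1,\omega_2,\dots\text{ are independent.}
\]
Thus $(\theta_t)$ is a time-inhomogeneous Markov chain. In the following examples, taken from \citet{chang}, $\widetilde X_t\in\R^d$ equals $X_t$ in block $A_t$ and zero elsewhere. The noise $\mathcal E_t$ is i.i.d.\ and independent of $(X_t,A_t)$ and of the past.

\begin{example}[Linear regression]\label{ex:lin}
Here $Y_t=\widetilde X_t^\top\theta^*+\mathcal E_t$, where $\mathcal E_t$ has mean $0$ and variance $\sigma^2$. We take $g_t=w_t(\widetilde X_t^\top\theta_{t-1}-Y_t)\widetilde X_t$ and $h_t=w_t\widetilde X_t\widetilde X_t^\top$.
\end{example}

\begin{example}[Quantile regression]\label{ex:quant}
Here $Y_t=\widetilde X_t^\top\theta^*+\mathcal E_t$, where $\mathcal E_t$ has distribution function $F$ with $F(0)=\tau\in(0,1)$ and density $f$. We take $g_t=w_t(\ID\{Y_t<\widetilde X_t^\top\theta_{t-1}\}-\tau)\widetilde X_t$ and $h_t=f(0)w_t\widetilde X_t\widetilde X_t^\top$. The unknown factor $f(0)$ cancels in \eqref{eq:est}.
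\end{example}

\begin{example}[Logistic regression]\label{ex:log}
Here $Y_t\in\{-1,1\}$ equals $1$ with conditional probability $\Lambda(\widetilde X_t^\top\theta^*)$, where $\Lambda(z)=1/(1+e^{-z})$. We take $g_t=w_t(\Lambda(\widetilde X_t^\top\theta_{t-1})-\ID\{Y_t=1\})\widetilde X_t$ and $h_t=w_t\Lambda'(\widetilde X_t^\top\theta_{t-1})\widetilde X_t\widetilde X_t^\top$.
\end{example}

\section{Asymptotic Properties of Weighted SGD under Measurable Policies}\label{sec:theory}

Write $\E_{t,\theta}$ for expectation given $\theta_{t-1}=\theta$, and put
\[
\delta=\theta-\theta^*,\qquad G_t(\theta)=\E_{t,\theta}\,g_t,\qquad H_t(\theta)=\E_{t,\theta}\,h_t,\qquad \xi_t=g_t-G_t(\theta_{t-1}).
\]
Since there may be no limiting policy, we replace $H$ and $S$ by time averages:
\[
\hat H_t=\frac1t\sum_{s=1}^th_s,\quad \hat S_t=\frac1t\sum_{s=1}^tg_sg_s^\top,\quad \bar H_t=\E\hat H_t,\quad \bar S_t=\E\hat S_t,\quad \Sigma_t=\bar H_t^{-1}\bar S_t\bar H_t^{-1}.
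\]
Statistics that involve the inverse of a singular matrix, or division by zero, may be defined arbitrarily.

\subsection{Asymptotic normality}

The following conditions are required for all $t\ge1$ and $\theta\in\R^d$, with positive constants that do not depend on $t$ or $\theta$.

\begin{assumption}\label{as:mom}
We have $\|\theta_0-\theta^*\|\le L$ and $\E_{t,\theta}\|h_t\|^4\le L$. Moreover, one of the following holds.
\begin{enumerate}[(a)]
\item $\langle G_t(\theta),\delta\rangle\ge\mu\|\delta\|^2$ and $\E_{t,\theta}\|g_t\|^4\le L(1+\|\delta\|^4)$.
\item $\langle G_t(\theta),\delta\rangle\ge\mu\min(\|\delta\|^2,1)$ and $\E_{t,\theta}\|g_t\|^q\le L_q(1+\|\delta\|^q)$ for every $q\ge2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:hess}
For some $K\in[0,L]$, $\|G_t(\theta)-H_t(\theta)\delta\|\le K\|\delta\|^2$. Also $H_t(\theta)\succeq\mu I$ when $\|\delta\|\le\mu$.
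\end{assumption}

\begin{assumption}\label{as:ball}
There are $\beta\in(0,1)$, an integer $m\ge1$ and a probability law $\nu$ on $\{\|x\|\le1/\beta\}$ with the following properties. If $\|\delta\|\le\beta$, the law of $g_t$ given $\theta_{t-1}=\theta$ is at least $\beta\nu$. If $\Xi_1,\dots,\Xi_m$ are i.i.d.\ with law $\nu$ and $c_1,\dots,c_m\in[1/2,1]$, the law of $\sum_ic_i\Xi_i$ is at least $\beta$ times Lebesgue measure on $[-\beta,\beta]^d$.
\end{assumption}

In Assumption~\ref{as:hess}, $G_t(\theta)$ and $H_t(\theta)$ are computed under the \emph{same} policy $\pi_t(\cdot,\theta)$. The inequality therefore expresses smoothness of the expected loss alone, and $K=0$ for least squares. Assumption~\ref{as:ball} lets the iterate spread over a small cube in $m$ steps. In linear regression it holds if the reward noise has a density bounded below near zero, even when the covariates are discrete. None of the assumptions involves continuity of $\pi_t$, $w_t$, $G_t$ or $H_t$.

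Throughout, $c$, $C$ and $t_*$ are positive constants that depend only on $d$, $\alpha$, $\eta_0$ and the constants $L,L_q,\mu,\beta,m$. For a real random variable $T$, let $\dK(T)=\sup_x|\PP(T\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. Put
\[
r_t=t^{-(1-\alpha)/2}\log^2t.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mom}--\ref{as:ball}, the following hold for all $t\ge t_*$ and all $v\neq0$.
\begin{enumerate}[(i)]
\item We have $cI\preceq\Sigma_t\preceq CI$ and
\[
\dK\bigg(\frac{\sqrt t\,v^\top(\tilde\theta_t-\theta^*)}{\sqrt{v^\top\Sigma_tv}}\bigg)\le C\big(r_t+Kt^{1/2-\alpha}\big).
\]
\item With $V_t=t\Cov(\bar\theta_t)$, we have $cI\preceq V_t\preceq CI$, $\|\E\bar\theta_t-\theta^*\|\le Ct^{-\alpha/2}$ and
\[
\dK\bigg(\frac{\sqrt t\,v^\top(\bar\theta_t-\E\bar\theta_t)}{\sqrt{v^\top V_tv}}\bigg)\le Cr_t.
\]
\end{enumerate}
\end{theorem}

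By the Cram\'er--Wold device, $\sqrt t\,\Sigma_t^{-1/2}(\tilde\theta_t-\theta^*)\overset{d}{\to}\N(0,I_d)$. This remains true if the environment and the policy change with the horizon, provided that the constants stay fixed.

\begin{remark}[Relation to \eqref{eq:old}]
Suppose that $H_t(\theta)\to H$ and $\E_{t,\theta}\,g_tg_t^\top\to S$ as $(t,\theta)\to(\infty,\theta^*)$. Then $\Sigma_t\to H^{-1}SH^{-1}$ by Lemma~\ref{lem:mom}, so the Hessian weights lose no efficiency. Suppose next that $\|G_t(\theta)-H\delta\|\le K\|\delta\|^2$ for a fixed $H\succ0$. This is the linearization on which the proof of \eqref{eq:old} rests. Then $h_t\equiv H$ is admissible and gives $\tilde\theta_t=\bar\theta_t$, so part (i) is a Berry--Esseen bound for the ordinary average about $\theta^*$. With \texttt{IPW} weights, $G_t$ does not depend on the policy, so this choice of $h_t$ is open to discontinuous policies too.
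\end{remark}

The usual proofs compare \eqref{eq:sgd} with a linear recursion driven by the same noise. That comparison breaks down here, because arbitrarily close iterates may induce very different policies. We use the following estimate in its place. Let $P_{s,s'}(\theta)$ be the law of $\theta_{s'}$ given $\theta_s=\theta$, and let $\eta_{s:s'}=\sum_{s<k\le s'}\eta_k$.

\begin{proposition}[Forgetting]\label{prop:forget}
Let Assumptions~\ref{as:mom}--\ref{as:ball} hold. Let $(\theta_k)$ and $(\theta_k')$ be independent runs, each started within distance $L$ of $\theta^*$. For all $q>0$ and $1\le s\le s'$,
\[
\E\,\dTV\big(P_{s,s'}(\theta_s),P_{s,s'}(\theta'_s)\big)\le Ce^{-c\eta_{s:s'}}+C_qs^{-q}.
\]
\end{proposition}

The next theorem shows that the exponent in $r_t$ is correct. Hence the bound in Theorem~\ref{thm:main}(i) is sharp up to the logarithm when $K=0$ or $\alpha\ge2/3$.

\begin{theorem}\label{thm:sharp}
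In Example~\ref{ex:lin}, take $\A=\{0,1\}$, $X_t\equiv1$, standard normal noise, $\theta_0=\theta^*=0$, $w_t\equiv1$ and $\eta_0=1$. For every large $t$ there is a policy, with action probabilities in $[1/4,3/4]$, under which
\[
\PP\big(\tilde\theta_t^{(0)}>0\big)\ge\tfrac12+ct^{-(1-\alpha)/2}.
\]
\end{theorem}

\subsection{Bahadur representation}

Without a limiting policy, the natural leading term is a martingale and not a sum of independent vectors.

\begin{theorem}\label{thm:bahadur}
Under Assumptions~\ref{as:mom}--\ref{as:ball}, uniformly over all problems with the same constants,
\[
\sqrt t(\tilde\theta_t-\theta^*)=-\frac1{\sqrt t}\,\bar H_t^{-1}\sum_{s=1}^t\xi_s+\mathcal O_p\big(t^{-(1-\alpha)/2}\log t+Kt^{1/2-\alpha}\big).
\]
\end{theorem}

\subsection{Online statistical inference}

The matrices $\hat H_t$ and $\hat S_t$ are the plug-in estimators used by \citet{chang}. They need not converge, but they concentrate.

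\begin{proposition}\label{prop:plugin}
Under Assumptions~\ref{as:mom}--\ref{as:ball}, for $t\ge t_*$,
\[
\PP\Big(\|\hat H_t-\bar H_t\|+\|\hat S_t-\bar S_t\|>Ct^{-(1-\alpha)/2}\log t\Big)\le Ct^{-\alpha}.
\]
\end{proposition}

\begin{corollary}\label{cor:ci}
Let $\hat\Sigma_t=\hat H_t^{-1}\hat S_t\hat H_t^{-1}$. Under Assumptions~\ref{as:mom}--\ref{as:ball}, the Berry--Esseen bound in Theorem~\ref{thm:main}(i) also holds with $\hat\Sigma_t$ in place of $\Sigma_t$. In particular, for all $z>0$, $v\ne0$ and $t\ge t_*$,
\[
\Big|\PP\Big(|v^\top(\tilde\theta_t-\theta^*)|\le z\sqrt{v^\top\hat\Sigma_tv/t}\Big)-\big(2\Phi(z)-1\big)\Big|\le C\big(r_t+Kt^{1/2-\alpha}\big).
\]
\end{corollary}

In Example~\ref{ex:quant} the width of this interval involves $f(0)$. Substituting a consistent estimate preserves the limiting coverage.

\section{Practical Examples}\label{sec:examples}

\subsection{General policies}

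\begin{corollary}\label{cor:examples}
Suppose that every action has probability at least $\underline\pi>0$ and that $0<\underline w\le w_t\le\overline w$. Suppose also that $\E XX^\top\succ0$ and that $\theta_0,\theta^*$ lie in a fixed ball.
\begin{enumerate}[(a)]
\item In Example~\ref{ex:lin}, let $\E\|X\|^8$ and $\E\mathcal E^4$ be finite, and let $\mathcal E$ have a density bounded below near $0$. Then Assumptions~\ref{as:mom}--\ref{as:ball} hold with $K=0$.
\item In Examples~\ref{ex:quant} and \ref{ex:log}, let $X$ have all moments. In Example~\ref{ex:quant}, let $f$ be Lipschitz with $f(0)>0$. Then Assumptions~\ref{as:mom} and \ref{as:hess} hold. Assumption~\ref{as:ball} holds if, in addition, $X$ has a density bounded below near $0$ and $w_t(\theta;\lambda x,a)=w_t(\theta;x,a)$ for all $\lambda>0$.
\end{enumerate}
The constants can be chosen to be the same for all such policies, weights and parameters.
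\end{corollary}

The condition on the weights in (b) covers \texttt{vanilla} weights under any policy, and all three standard weights under $\varepsilon$-greedy. Assumption~\ref{as:ball} can also be enforced for any data. Fix a small $\varrho>0$. In each round, independently with probability $\varrho$, replace $(g_t,h_t)$ by $(U_t,0)$ with $U_t$ uniform on $[-1,1]^d$. This multiplies $G_t$ and $H_t$ by $1-\varrho$, preserves Assumptions~\ref{as:mom} and \ref{as:hess}, and gives Assumption~\ref{as:ball} with $m=1$.

\begin{remark}[Assumption~\ref{as:ball} cannot be dropped]\label{rem:necessary}
Take the model of Theorem~\ref{thm:sharp}, but with rewards uniform on $\{-1,1\}$. Let $\eta_0\in(0,1)$ be transcendental over the countable field generated by the numbers $s^{-\alpha}$. After pulls of arm $0$ at times $s_1<\dots<s_n$, its iterate is a polynomial in $\eta_0$ of degree $n$ with leading coefficient $(-1)^{n-1}Y_{s_1}\prod_is_i^{-\alpha}$. The iterate thus takes countably many values and determines $Y_{s_1}$. So a Borel policy can choose uniformly until time $s_1$, and pull arm $0$ with probability $1/2+Y_{s_1}/4$ ever after. Assumptions~\ref{as:mom} and \ref{as:hess} hold. By \eqref{eq:sumg}, which uses only Assumption~\ref{as:mom}, $\tilde\theta_t^{(0)}$ is within $o_p(t^{-1/2})$ of the sample mean of arm $0$. Hence $\sqrt t\,\tilde\theta_t^{(0)}$ converges to the equal mixture of $\N(0,4/3)$ and $\N(0,4)$, and no deterministic scaling makes it standard normal.
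\end{remark}

\subsection{The unmodified $\varepsilon$-greedy policy}

Let $\A=\{0,1\}$ and $\varepsilon\in(0,1)$. The greedy arm maximizes $X_t^\top\theta_{t-1}^{(a)}$, with equal scores resolved by a fair coin. It is pulled with probability $p_+=1-\varepsilon/2$ and then gets weight $\varphi_+>0$. The other arm is pulled with probability $p_-=\varepsilon/2$ and then gets weight $\varphi_->0$. Corollaries~\ref{cor:ci} and \ref{cor:examples} give valid intervals for every gap between the arms. At gap zero the limit is explicit.

\begin{theorem}\label{thm:tie}
Use this policy in the setting of Corollary~\ref{cor:examples}(a), and let $\theta^{*(0)}=\theta^{*(1)}$ and $\Gamma=\E XX^\top$.
\begin{enumerate}[(i)]
\item As $t\to\infty$,
\[
\sqrt t(\tilde\theta_t-\theta^*)\overset{d}{\to}\N\big(0,\,2\sigma^2\chi\,I_2\otimes\Gamma^{-1}\big),\qquad
\chi=\frac{p_+\varphi_+^2+p_-\varphi_-^2}{(p_+\varphi_++p_-\varphi_-)^2}.
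\]
\item Suppose that the first coordinate of $X$ is $1$ and that $p_+\varphi_+\neq p_-\varphi_-$. Let $v\in\R^{2p}$ have both blocks equal to $\E X$. Then $|v^\top(\E\bar\theta_t-\theta^*)|\asymp t^{-\alpha/2}$, and $\sqrt t\,|v^\top(\bar\theta_t-\theta^*)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of weights at a tie]
By Jensen's inequality, $\chi\ge1$. For \texttt{vanilla}, \texttt{sqrt-IPW} and \texttt{IPW} weights, respectively,
\[
\chi=1,\qquad \chi=\frac{2}{1+\sqrt{\varepsilon(2-\varepsilon)}},\qquad \chi=\frac1{\varepsilon(2-\varepsilon)}.
\]
At $\varepsilon=0.02$ these are about $1$, $1.67$ and $25.3$. The condition $p_+\varphi_+\ne p_-\varphi_-$ excludes only multiples of \texttt{IPW}. For all other weights, in the setting of (ii), any interval of width $\mathcal O_p(t^{-1/2})$ centered at $v^\top\bar\theta_t$ has coverage tending to zero. The ordinary average is thus usable only with the least efficient of the three weights, while $\tilde\theta_t$ allows the most efficient one.
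\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Arroyo et~al.(2021)]{arroyo} Arroyo, \'A., P. Blanc, and M. Parviainen (2021). H\"older regularity for stochastic processes with bounded and measurable increments. arXiv:2109.01027.

\bibitem[Butyrin et~al.(2026)]{butyrin} Butyrin, B., E. Moulines, A. Naumov, and S. Samsonov (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

\bibitem[Chang et~al.(2022)]{chang} Chang, X., X. Chen, Z. Lai, H. Li, Z. Liu, and Y. Zhang (2022). Online statistical inference for contextual bandits via stochastic gradient descent. arXiv:2212.14883, revised version.

\bibitem[Chen et~al.(2021)]{chen} Chen, H., W. Lu, and R. Song (2021). Statistical inference for online decision making via stochastic gradient descent. \emph{J. Am. Stat. Assoc.} 116, 708--719.

\bibitem[Chen and Shao(2004)]{chenshao} Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.

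\bibitem[Guo and Xu(2026)]{guo} Guo, Y. and Z. Xu (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

\bibitem[Hairer and Mattingly(2011)]{hairer} Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser.

\bibitem[Halder et~al.(2026)]{halder} Halder, B., I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru (2026). Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184.

\bibitem[Imbert and Silvestre(2013)]{imbert} Imbert, C. and L. Silvestre (2013). An introduction to fully nonlinear parabolic equations. In \emph{An Introduction to the K\"ahler--Ricci Flow}, Lecture Notes in Math. 2086. Springer.

\bibitem[Krylov and Safonov(1981)]{krylov} Krylov, N. V. and M. V. Safonov (1981). A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.} 16, 151--164.

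\bibitem[Kuo and Trudinger(1998)]{kuo} Kuo, H.-J. and N. S. Trudinger (1998). Evolving monotone difference operators on general space-time meshes. \emph{Duke Math. J.} 91, 587--607.

\bibitem[Lai and Wei(1982)]{lai} Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Stat.} 10, 154--166.

\bibitem[Lin and Xi(2011)]{lin} Lin, N. and R. Xi (2011). Aggregated estimating equation estimation. \emph{Stat. Interface} 4, 73--83.

\bibitem[Polyak and Juditsky(1992)]{polyak} Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

\bibitem[Praharaj and Khamaru(2025)]{praharaj} Praharaj, S. and K. Khamaru (2025). Avoiding the price of adaptivity: Inference in linear contextual bandits via stability. arXiv:2512.20368.

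\bibitem[Ruppert(1988)]{ruppert} Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.

\bibitem[Savin(2007)]{savin} Savin, O. (2007). Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32, 557--578.

\bibitem[Schifano et~al.(2016)]{schifano} Schifano, E. D., J. Wu, C. Wang, J. Yan, and M.-H. Chen (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.

\bibitem[Shao and Zhang(2022)]{shao} Shao, Q.-M. and Z.-S. Zhang (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28, 1548--1576.

\bibitem[Shen et~al.(2026)]{shen} Shen, Y., Y. Zhang, and W.-X. Zhou (2026). SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371.

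\bibitem[Zhang et~al.(2020)]{zhang20} Zhang, K. W., L. Janson, and S. A. Murphy (2020). Inference for batched bandits. \emph{Neural Information Processing Systems}.

\bibitem[Zhang et~al.(2021)]{zhang21} Zhang, K. W., L. Janson, and S. A. Murphy (2021). Statistical inference with M-estimators on adaptively collected data. \emph{Neural Information Processing Systems}.

\bibitem[Zhang, Huo, Chen, and Xie(2024)]{zhanghuo} Zhang, Y., D. Huo, Y. Chen, and Q. Xie (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random quantity. Total variation is $\dTV(P,Q)=\sup_F|P(F)-Q(F)|$. A subscript on a constant indicates an additional dependence, and ``large'' means larger than such a constant. We put
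\[
\delta_t=\theta_t-\theta^*,\qquad N=t^{1-\alpha},\qquad b_t=\lceil8m/\eta_t\rceil.
\]
Two consequences of the assumptions are used repeatedly:
\begin{equation}\label{eq:basic}
\|G_t(\theta)\|\le C\|\delta\|\ \text{ for all }\theta,\qquad \Cov_{t,\theta}(g_t)\succeq cI\ \text{ for }\|\delta\|\le\beta.
\end{equation}
The first follows from Assumption~\ref{as:hess} if $\|\delta\|\le1$, and from the moment bound otherwise. For the second, Assumption~\ref{as:ball} gives $\Var_{t,\theta}(v^\top g_t)\ge\beta\Var(v^\top\Xi_1)=(\beta/m)\Var(v^\top\sum_i\Xi_i)\ge c\|v\|^2$.

\section{Proof of the forgetting bound}

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{as:mom}, $\|\delta_{t-1}\|_4\le C\sqrt{\eta_t}$ for all $t\ge1$. In case (b), also $\PP(\|\delta_t\|>2)\le C_qt^{-q}$ for every $q$.
\end{lemma}

\begin{proof}
Let $q\in\{2,4\}$ in case (a), and let $q\ge2$ in case (b). The inequality
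$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}\langle x,y\rangle+C_q(\|x\|^{q-2}\|y\|^2+\|y\|^q)$ gives
\begin{equation}\label{eq:rec}
\E_{t,\theta}\|\delta_t\|^q\le(1+C_q\eta_t^2)\|\delta\|^q-q\eta_t\|\delta\|^{q-2}\langle G_t(\theta),\delta\rangle+C_q\eta_t^2\|\delta\|^{q-2}+C_q\eta_t^q.
\end{equation}
Since $\sum_t\eta_t^2<\infty$, it follows that $\sup_t\E\|\delta_t\|^q\le C_q$.

In case (b), let $s_0=\lfloor t/2\rfloor$ and write
\[
\|\delta_k\|^2-\|\delta_{k-1}\|^2=-2\eta_k\langle G_k(\theta_{k-1}),\delta_{k-1}\rangle+e_k,\qquad e_k=-2\eta_k\langle\xi_k,\delta_{k-1}\rangle+\eta_k^2\|g_k\|^2.
\]
By the Burkholder and Doob inequalities, $\max_{s_0\le s\le t}|\sum_{s<k\le t}e_k|$ has $L^q$ norm at most $C_qt^{1/2-\alpha}$ for every $q$. Also $\eta_{s_0:t}\ge ct^{1-\alpha}$. So, outside an event whose probability decays faster than any power of $t$, this maximum is at most $1$ and $\|\delta_{s_0}\|^2\le2\mu\eta_{s_0:t}$. Suppose that both bounds hold. If $\|\delta_s\|\le1$ for some $s\in[s_0,t]$, then $\|\delta_t\|^2\le2$. Otherwise $\|\delta_t\|^2\le\|\delta_{s_0}\|^2-2\mu\eta_{s_0:t}+1\le1$. This proves the tail bound.

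Now take $q=4$ in \eqref{eq:rec}, and put $u_t=\E\|\delta_t\|^4$. We have $\langle G_t(\theta),\delta\rangle\ge\mu\|\delta\|^2/4$, except possibly in case (b) when $\|\delta\|>2$. In that case the tail bound and the Cauchy--Schwarz inequality give $\E[\|\delta_{t-1}\|^4;\|\delta_{t-1}\|>2]\le C\eta_t^2$. Young's inequality then yields $u_t\le(1-c\eta_t)u_{t-1}+C\eta_t^3$ for large $t$. Since $\eta_{t-1}/\eta_t=1+o(\eta_t)$, induction gives $u_t\le C\eta_t^2$.
\end{proof}

The next two lemmas transfer the estimates of Appendix~\ref{app:aux} to SGD.

\begin{lemma}[Steering]\label{lem:steer}
For $R\ge1$ there are $c_R,t_R>0$ with the following property. Let $t\ge t_R$ and $t/2\le s\le t-b_t$, and let $\gamma:[0,1]\to\{\|x\|\le R\}$ be $R$-Lipschitz. Given $\delta_s=\sqrt{\eta_t}\,\gamma(0)$, with probability at least $c_R$,
\[
\|\eta_t^{-1/2}\delta_{s+k}-\gamma(k/b_t)\|<1\qquad\text{for all }0\le k\le b_t.
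\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tube} to $Z_k=\delta_{s+k}/\eta_t$, with $\rho=\eta_t^{-1/2}$ and $\gamma_k=\rho\gamma(k/b_t)$. The increments are $-g_{s+k+1}$ times a factor in $[1,2]$. Inside the tube, $\|\delta\|\le(R+1)/\rho\le\beta$. So the hypotheses follow from \eqref{eq:basic} and Assumption~\ref{as:mom}.
\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
For $R\ge1$ there are $c_R,t_R>0$ with the following property. If $s\ge t_R$, $s'\ge s+b_s$, and $\theta,\theta'$ lie within $R\sqrt{\eta_s}$ of $\theta^*$, then $\dTV(P_{s,s'}(\theta),P_{s,s'}(\theta'))\le1-c_R$.
\end{lemma}

\begin{proof}
Let $\eta=\eta_s$, and let $n$ be the power of two in $[\eta^{-1/2},2\eta^{-1/2})$. Put $Z_k=4\delta_{s+km}/(\beta\eta)$ for $0\le k\le2n^2$. For large $s$ we have $2mn^2\le b_s\le s$, so all step sizes involved lie in $[\eta/2,\eta]$. Both starting points satisfy $|Z_0|_\infty\le R'n$ with $R'=4R/\beta$.

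Condition on a value of $Z_k$ with $|Z_k|_\infty\le(R'+2)n$. Then $\|\delta_{s+km}\|\le C_R\sqrt\eta\le\beta/2$. By induction over the next $m$ steps, the gradients have bounded fourth moments and the errors have mean norm at most $C_R\sqrt\eta$. So $D=Z_{k+1}-Z_k$ satisfies $\E\|D\|^3\le C$ and, by \eqref{eq:basic}, $\|\E D\|\le C_R/n$.

Any $m$ steps with gradients in the support of $\nu$ move the iterate by at most $m\eta/\beta\le\beta/2$. Assumption~\ref{as:ball} therefore applies at each of these steps. It shows that the law of $D$ is at least $\beta^{m+1}(\beta/4)^d$ times Lebesgue measure on $[-4,4]^d$. Lemma~\ref{lem:ks} now gives the claim at time $s+2mn^2$, and later steps cannot increase total variation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
We may assume that $s$ is large. In case (b), modify the recursion after time $s$ by setting $g_k=\delta_{k-1}$ whenever $\|\delta_{k-1}\|>2$. By Lemma~\ref{lem:mom}, this alters a run with probability at most $C_qs^{-q}$. The modified gradients satisfy Assumption~\ref{as:mom}(a) with new constants, Assumption~\ref{as:ball} and \eqref{eq:basic}. These are all that the proof of Lemma~\ref{lem:overlap} used.

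Put $U_s(\theta)=\|\delta\|^2/\eta_s$, and note that $\E U_s(\theta_s)\le C$. It therefore suffices to prove, in case (a), that
\begin{equation}\label{eq:harris}
\dTV\big(P_{s,s'}(\theta),P_{s,s'}(\theta')\big)\le Ce^{-c\eta_{s:s'}}\big(1+U_s(\theta)+U_s(\theta')\big).
\end{equation}
We use the argument of \citet{hairer}. By \eqref{eq:rec} with $q=2$, $\E_{k,\theta}U_k(\theta_k)\le(1-\mu\eta_k)U_{k-1}(\theta)+C\eta_k$ for large $k$. Let $s_0=s$ and $s_{j+1}=s_j+b_{s_j}$, so that $1\le\eta_{s_j:s_{j+1}}\le C$. The kernel $P=P_{s_j,s_{j+1}}$ then satisfies $PU_{s_{j+1}}\le\lambda U_{s_j}+B$, with $\lambda=e^{-\mu}$ and a constant $B\ge1$. Put $R=4B/(1-\lambda)$. Let $c_*$ be the constant of Lemma~\ref{lem:overlap} for radius $\sqrt R$, and let $\epsilon=c_*/(4B)$.

Suppose that a bounded Borel function $f$ satisfies $|f(x)-f(x')|\le1+\epsilon U_{s_{j+1}}(x)+\epsilon U_{s_{j+1}}(x')$ for all $x,x'$. With $u=U_{s_j}(\theta)+U_{s_j}(\theta')$, a maximal coupling gives
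\[
|Pf(\theta)-Pf(\theta')|\le\dTV(P(\theta),P(\theta'))+\epsilon(\lambda u+2B)\le
\begin{cases}1-c_*/2+\epsilon\lambda u,&u\le R,\\ 1+\epsilon(1+\lambda)u/2,&u>R.\end{cases}
\]
Both expressions are at most $\lambda'(1+\epsilon u)$ for a constant $\lambda'<1$. Iterating backward from a function with values in $[0,1]$ proves \eqref{eq:harris}.
\end{proof}

By convexity, the bound of Proposition~\ref{prop:forget} also holds for
\[
\mathsf b(s,s')=\E\,\dTV\big(P_{s,s'}(\theta_s),\mathrm{Law}(\theta_{s'})\big).
\]
This is the total variation distance between the law of $(\theta_s,\theta_{s'})$ and the product of its marginals.

\section{Proof of the general results}

\subsection{Reduction to $1$-dependent blocks}

Fix a large $t$. Define $s_0=0$, $s_1=\lceil t^{1/4}\rceil$ and $s_{j+1}=\min\{t,\,s_j+\lceil Bs_j^\alpha\log t\rceil\}$, stopping at $s_J=t$. The constant $B$ is chosen in the next proof. For large $t$ and $1\le j\le J-2$, we have $s_{j+1}\le2s_j$, and hence $\eta_{s_j:s_{j+1}}\ge\frac12\eta_0B\log t$. Therefore $J\le CN/\log t$. Every block $(s_{j-1},s_j]$ has length at most $Ct^\alpha\log t$.

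\begin{lemma}\label{lem:block}
For $1\le j\le J$, let $T_j$ be a function of $(\theta_{s-1},\omega_s)_{s_{j-1}<s\le s_j}$ with values in $[-a_j,a_j]$. There is a $1$-dependent sequence $(T_j')$ with $|T_j'|\le a_j$ whose law is within total variation $t^{-100}$ of the law of $(T_j)$.
\end{lemma}

\begin{proof}
Given the skeleton $(\theta_{s_1},\dots,\theta_{s_{J-1}})$, the $T_j$ are independent. The conditional law of $T_j$ depends only on the skeleton entries at the ends of block $j$. We can therefore realize $T_j$ as a $[-a_j,a_j]$-valued function of these entries and its own independent uniform variable. Replacing the skeleton by independent variables with the same marginals gives a $1$-dependent sequence. By the Markov property and telescoping, this changes the law by at most $\sum_{j=1}^{J-2}\mathsf b(s_j,s_{j+1})$. Since $s_j\ge t^{1/4}$, Proposition~\ref{prop:forget} bounds this sum by $t^{-100}$ once $B$, $q$ and $t$ are large.
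\end{proof}

We use the following special case of \citet[Theorem 2.6]{chenshao}. If $Z_1,\dots,Z_J$ are centered and $1$-dependent and their sum has variance $1$, then $\dK(\sum_jZ_j)\le C_0\sum_j\E|Z_j|^3$, with an absolute constant $C_0$.

\begin{lemma}\label{lem:be}
Let $f_s$ be real functions of $(\theta_{s-1},\omega_s)$ with $\|f_s\|_4\le C\sqrt{\eta_s}$, and let $W=t^{-1/2}\sum_{s\le t}f_s$. If $\Var W\ge c$, then $\dK\big((W-\E W)/\sqrt{\Var W}\big)\le C'r_t$.
\end{lemma}

\begin{proof}
Let $T_j$ be the contribution of block $j$ to $W$. Minkowski's inequality gives $\|T_j\|_4\le CN^{-1/2}\log t$; for $j=1$ we use $t^{-1/4}\le N^{-1/2}$. Replace $T_j$ by $T_j\ID\{|T_j|\le t^{10}\}$. This changes $W$ with probability $\mathcal O(t^{-9})$, and by $\mathcal O(t^{-9})$ in $L^2$.

Apply Lemma~\ref{lem:block} to the truncated variables, and let $W'=\sum_jT_j'$. Both truncated sums are bounded by $t^{11}$. Hence the laws, the means and the standard deviations of $W$ and $W'$ differ by $\mathcal O(t^{-9})$, and $\E|T_j'|^3\le\E|T_j|^3+t^{-70}$. The quoted theorem bounds the Kolmogorov distance for the standardized $W'$ by $CJN^{-3/2}\log^3t\le Cr_t$.
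\end{proof}

\subsection{Proof of Proposition~\ref{prop:plugin}}

Let $a_s$ be an entry of $h_s$ or of $g_sg_s^\top$, and let $\bar a_s$ be its conditional mean given the past. Then $\|a_s\|_2\le C$, and $\bar a_s$ is a function of $\theta_{s-1}$ with $|\bar a_s|\le C(1+\|\delta_{s-1}\|^2)$. Split
\[
a_s=(a_s-\bar a_s)+\bar a_s\ID\{\|\delta_{s-1}\|>1\}+\bar a_s\ID\{\|\delta_{s-1}\|\le1\},
\]
and average each part over $s\le t$. The first average has mean zero and variance at most $C/t$. The second has $L^1$ norm at most $Ct^{-1}\sum_s\E\|\delta_{s-1}\|^4\le C/t$. So each deviates from its mean by more than $N^{-1/2}$ with probability at most $CN/t=Ct^{-\alpha}$.

Block $j$ contributes at most $C(s_j-s_{j-1})/t$ in absolute value to the third average. The squares of these bounds sum to at most $CN^{-1}\log t$. Apply Lemma~\ref{lem:block}, and then Hoeffding's inequality to the odd and the even blocks separately. The third average is within $CN^{-1/2}\log t$ of its mean, except with probability $C/t$. \qed

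\subsection{Proof of Theorem~\ref{thm:main}(i), Theorem~\ref{thm:bahadur} and Corollary~\ref{cor:ci}}

By Lemma~\ref{lem:mom}, $\|\delta_s\|\le\min(\mu,\beta)$ with probability at least $1/2$ for large $s$. Together with $h_s\succeq0$, Assumption~\ref{as:hess} and \eqref{eq:basic}, this shows that $\bar H_t$, $\bar S_t$ and $\Sigma_t$ lie between $cI$ and $CI$ for large $t$.

We have $\sqrt t(\tilde\theta_t-\theta^*)=\hat H_t^{-1}W_t$, where $W_t=t^{-1/2}\sum_{s\le t}h_s\delta_{s-1}$. With $G_s$ and $H_s$ evaluated at $\theta_{s-1}$,
\begin{equation}\label{eq:dec}
h_s\delta_{s-1}=-\xi_s+g_s+(h_s-H_s)\delta_{s-1}+(H_s\delta_{s-1}-G_s).
\end{equation}
Since $g_s=(\delta_{s-1}-\delta_s)/\eta_s$, summation by parts and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:sumg}
\Big\|\sum_{s=1}^tg_s\Big\|_4=\Big\|\frac{\delta_0}{\eta_1}-\frac{\delta_t}{\eta_t}+\sum_{s=1}^{t-1}\Big(\frac1{\eta_{s+1}}-\frac1{\eta_s}\Big)\delta_s\Big\|_4\le Ct^{\alpha/2}.
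\end{equation}
The third terms in \eqref{eq:dec} are martingale differences, and their sum has $L^2$ norm at most $C(\sum_{s\le t}\eta_s)^{1/2}\le Ct^{\alpha/2}$. The sum of the fourth terms has $L^2$ norm at most $CKt^{1-\alpha}$. Thus
\begin{equation}\label{eq:L2}
\Big\|W_t+t^{-1/2}\sum_{s\le t}\xi_s\Big\|_2\le C\big(N^{-1/2}+Kt^{1/2-\alpha}\big).
\end{equation}
Moreover, $\Cov(t^{-1/2}\sum_s\xi_s)=\bar S_t-t^{-1}\sum_s\E G_sG_s^\top=\bar S_t+\mathcal O(t^{-\alpha})$.

Put $e_t=r_t+Kt^{1/2-\alpha}$. For a unit vector $a$, the variable $a^\top W_t$ therefore has mean $\mathcal O(e_t)$ and standard deviation $(a^\top\bar S_ta)^{1/2}+\mathcal O(e_t)$. Since $\|h_s\delta_{s-1}\|_4\le C\sqrt{\eta_s}$, Lemma~\ref{lem:be} gives
\begin{equation}\label{eq:beW}
\dK\big(a^\top W_t/(a^\top\bar S_ta)^{1/2}\big)\le Ce_t\qquad\text{for all }a\ne0.
\end{equation}
Applied to the coordinate vectors, this yields $\PP(\|W_t\|>C\sqrt{\log t})\le Ce_t$. Now take $a=\bar H_t^{-1}v$, so that $a^\top\bar S_ta=v^\top\Sigma_tv$. By Proposition~\ref{prop:plugin}, except with probability $Ce_t$, both
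\[
\frac{v^\top\hat H_t^{-1}W_t}{(v^\top\Sigma_tv)^{1/2}}\qquad\text{and}\qquad\frac{v^\top\hat H_t^{-1}W_t}{(v^\top\hat\Sigma_tv)^{1/2}}
\]
lie within $CN^{-1/2}\log^{3/2}t$ of the statistic in \eqref{eq:beW}. As $\Phi$ is Lipschitz, this proves Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:ci}. Theorem~\ref{thm:bahadur} follows from \eqref{eq:L2}, Proposition~\ref{prop:plugin} and $\|W_t\|_2\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The bias bound follows from Lemma~\ref{lem:mom}. By Lemma~\ref{lem:be} with $f_s=v^\top\delta_{s-1}$, it remains to show that $ct\le\Var(\sum_{s<t}v^\top\delta_s)\le Ct$ for every unit vector $v$.

\emph{Upper bound.} Couple $(\theta_s,\theta_{s'})$ maximally with a pair of independent variables that have the same marginals. H\"older's inequality gives, for $1\le s\le s'$,
\[
|\Cov(v^\top\delta_s,v^\top\delta_{s'})|\le2\|\delta_s\|_4\|\delta_{s'}\|_4\,\mathsf b(s,s')^{1/2}\le C\sqrt{\eta_s\eta_{s'}}\,\big(e^{-c\eta_{s:s'}}+s^{-2}\big).
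\]
The terms with $s^{-2}$ sum to at most $Ct$. Since $\log(\eta_{k-1}/\eta_k)=o(\eta_k)$, we have $\sqrt{\eta_s/\eta_{s'}}\le Ce^{c\eta_{s:s'}/2}$. For each $s$, the other terms thus sum to at most $C\sum_{s'\ge s}\eta_{s'}e^{-c\eta_{s:s'}/2}\le C$.

\emph{Lower bound.} Let $\eta=\eta_t$ and $b=b_t$. Place at least $ct\eta$ disjoint windows $(s,s+2b]$ in $[t/2,t-1]$, and condition on all iterates whose times are not interior to a window. The windows are then independent, and each depends only on its two endpoints. So it suffices to show, for one window, that
\begin{equation}\label{eq:window}
\E\Var(U_1+U_2\mid\theta_s,\theta_{s+2b})\ge c,\qquad U_i=\sqrt\eta\sum_{k=(i-1)b+1}^{ib}v^\top\delta_{s+k}.
\end{equation}
Choose $R_0$ with $\PP(\|\delta_s\|\le R_0\sqrt\eta)\ge1/2$, and condition on such a value of $\theta_s$. Let $\phi$ be any Borel function, let $F=\{\phi\le0\}$, and let $\mathcal B=\{\theta:\|\delta\|\le\sqrt\eta\}$. Let $c_*$ be the constant of Lemma~\ref{lem:overlap} for radius $1$. By that lemma, one of $F$ and $F^c$ has $P_{s+b,s+2b}(\theta)$-probability at least $c_*/2$ for \emph{all} $\theta\in\mathcal B$. Suppose that it is $F$; the other case is the same with signs reversed.

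By \eqref{eq:rec} with $q=2$, $\E[|U_2|\mid\theta_{s+b}=\theta]\le C$ on $\mathcal B$. Choose $M$ so that $\PP(|U_2|>M\mid\theta_{s+b}=\theta)\le c_*/4$ on $\mathcal B$. Apply Lemma~\ref{lem:steer} to the piecewise linear curve with $\gamma(0)=\delta_s/\sqrt\eta$, $\gamma(1/2)=M'v$ and $\gamma(1)=0$, where $M'=4(M+R_0+2)$. With probability at least $c$, we get $\theta_{s+b}\in\mathcal B$ and $U_1\ge\eta b(M'/4-R_0-1)\ge M+1$.

By the Markov property, with probability at least $cc_*/4$ we have both $U_1+U_2\ge1$ and $\phi(\theta_{s+2b})\le0$. Hence $\E[(U_1+U_2-\phi(\theta_{s+2b}))^2\mid\theta_s]\ge c$ for every $\phi$, which proves \eqref{eq:window}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Let $\eta=\eta_t$, $n=\lfloor\epsilon/\eta\rfloor$ and $u=t-n$, where $\epsilon\in(0,1)$ is a small constant. Write $x_s=\theta_s^{(0)}$ and $I_s=\ID\{A_s=0\}$, so that $x_s=(1-\eta_sI_s)x_{s-1}+\eta_sI_sY_s$. Up to time $u$, choose the arm uniformly. Afterwards, pull arm $0$ with probability $3/4$ if $x_{s-1}>0$, and with probability $1/4$ otherwise. Unless some arm is never pulled, which has probability at most $2(3/4)^t$, the estimate $\tilde\theta_t^{(0)}$ has the sign of $B+D$, where
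\[
B=\sum_{s\le u}I_sx_{s-1}=\sum_{s\le u}I_sY_s+\Delta,\qquad \Delta=\sum_{s\le u}g_s^{(0)},\qquad D=\sum_{u<s\le t}I_sx_{s-1}.
\]
By \eqref{eq:sumg} and Lemma~\ref{lem:mom}, $\|\Delta\|_4+\|D\|_4\le C\eta^{-1/2}$.

Let $\cG=\sigma(I_1,\dots,I_u)$. Given $\cG$, the vector $(B,\Delta,x_u)$ is centered Gaussian. We have $x_u=\sum_{s\le u}c_sY_s$, where $c_s=\eta_sI_s\prod_{s<k\le u}(1-\eta_kI_k)\ge0$ and $\sum_sc_s\le1$. Put $v^2=\sum_sc_s^2$. Let $\Omega\in\cG$ be the event that $\sum_{s\le u}I_s\ge t/4$, that $\E[\Delta^2\mid\cG]\le t/100$, and that at least a quarter of the last $\lceil1/\eta\rceil$ of $I_1,\dots,I_u$ equal $1$. The Hoeffding and Markov inequalities give $\PP(\Omega^c)\le C/N$. On $\Omega$, at least $1/(4\eta)$ of the $c_s$ exceed $c\eta$, so $v^2\ge c\eta$.

On $\Omega$, write $B=\hat B+\varsigma Z$, where
\[
\hat B=\E[B\mid\cG,x_u]=\frac{x_u}{v^2}\sum_sc_s+\E[\Delta\mid\cG,x_u],\qquad \varsigma^2=\Var(B\mid\cG,x_u).
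\]
Then $\varsigma$ is $\cG$-measurable, and $Z$ is standard normal given $(\cG,x_u,D)$. Also $\E[\hat B\mid\cG]=0$ and $\E[|\hat B|^3;\Omega]\le C\eta^{-3/2}$. Given $(\cG,x_u)$, the variance of $\sum_{s\le u}I_sY_s$ lies in $[t/4-C/\eta,\,t]$, and that of $\Delta$ is at most $t/100$. Hence $\sqrt t/4\le\varsigma\le2\sqrt t$ for large $t$. Since $|\Phi(y)-\frac12-y/\sqrt{2\pi}|\le|y|^3$,
\begin{equation}\label{eq:sign}
\PP(B+D>0)\ge\E\Big[\Phi\Big(\frac{\hat B+D}{\varsigma}\Big);\Omega\Big]\ge\frac12+\frac{\E[D/\varsigma;\Omega]}{\sqrt{2\pi}}-\frac CN.
\end{equation}

For $s>u$, the conditional mean of $I_sx_{s-1}$ given the past is $\psi(x_{s-1})$, where $\psi(x)=x/2+|x|/4$ is $1$-Lipschitz. We have $\E[\psi(x_u)\mid\cG]=v/\sqrt{8\pi}>v/6$. On $\Omega$, for $u\le s\le t$, the recursion gives $\E[x_s^2\mid\cG]\le v^2+Cn\eta^2\le Cv^2$, and then
\[
\E[|x_s-x_u|\mid\cG]\le Cn\eta v+C\sqrt n\,\eta\le C\sqrt\epsilon\,v,
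\]
with $C$ independent of $\epsilon$. For small $\epsilon$ we conclude that $\E[D\mid\cG]\ge nv/10\ge c\epsilon\eta^{-1/2}$ on $\Omega$. The right side of \eqref{eq:sign} is therefore at least $\frac12+c\epsilon N^{-1/2}-C/N$. \qed

\section{Proof of results in the examples}

\subsection{Proof of Corollary~\ref{cor:examples}}

Let $\pi_a$ and $w_a$ be the probability and the weight of arm $a$ at $(t,X,\theta)$. In all three examples,
\[
G_t^{(a)}(\theta)=\E\big[\pi_aw_a\,u_a(X,X^\top\delta^{(a)})\,X\big],
\]
where $u_a(x,z)$ equals $z$, $F(z)-F(0)$, or $\Lambda(x^\top\theta^{*(a)}+z)-\Lambda(x^\top\theta^{*(a)})$. In $z$, this function is nondecreasing, vanishes at $0$, and has a bounded Lipschitz derivative $u_a'$. The matrix $H_t(\theta)$ is block diagonal with blocks $\E[\pi_aw_au_a'(X,z)XX^\top]$. Here $z=0$ in Example~\ref{ex:quant} and $z=X^\top\delta^{(a)}$ otherwise. Taylor's formula inside the expectation gives the first part of Assumption~\ref{as:hess}, with $K=0$ in Example~\ref{ex:lin}. The moment bounds follow directly from the formulas for $g_t$ and $h_t$.

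Fix $R\ge1$ with $\E[XX^\top;\|X\|\le R]\succ0$. For $\|x\|\le R$, the derivative $u_a'(x,z)$ is bounded below near $z=0$. This gives the second part of Assumption~\ref{as:hess}. It also gives $zu_a(x,z)\ge c\min(z^2,1)$, whence $\langle G_t(\theta),\delta\rangle\ge c\|\delta\|^2/\max(1,R^2\|\delta\|^2)$. So Assumption~\ref{as:mom}(b) holds in Examples~\ref{ex:quant} and \ref{ex:log}. In Example~\ref{ex:lin}, $zu_a(x,z)=z^2$ gives Assumption~\ref{as:mom}(a). It remains to check Assumption~\ref{as:ball}.

(a) Suppose that the noise density is bounded below on $[-2r,2r]$, and let $\|\delta\|\le r/R$. Given $A_t=a$ and $X_t=x$ with $\|x\|\le R$, the scalar $w_t(x^\top\delta^{(a)}-\mathcal E_t)$ has density at least $c$ on $[-\underline wr,\underline wr]$. So we can take $\nu$ to be the law of $U\widetilde X$. Here $U$ is uniform on that interval, and $\widetilde X$ is an independent draw of $X$ given $\|X\|\le R$, placed in a uniformly chosen block. Take $m=d$. The law of $\widetilde X$ is not carried by a proper subspace. Hence, with positive probability, $d$ independent copies form a matrix whose least singular value is at least some $c>0$. Given such copies, $\sum_ic_iU_i\widetilde X_i$ is uniform on a parallelepiped of bounded volume that contains a fixed cube centered at $0$.

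(b) Let $\|\delta\|\le1$, $A_t=a$ and $X_t=x$, with $x$ in a small fixed ball about $0$. The event $\{Y_t<x^\top\theta^{(a)}\}$ in Example~\ref{ex:quant}, or $\{Y_t=-1\}$ in Example~\ref{ex:log}, has conditional probability at least $c$. On it, $g_t^{(a)}$ equals $w_t(1-\tau)x$ or $w_t\Lambda(x^\top\theta^{(a)})x$. These maps preserve rays from the origin, and their radial derivatives lie in $[c,C]$. By polar coordinates, the law of $g_t$ is at least $c\nu$, where $\nu$ is uniform on a small ball in a uniformly chosen block. Take $m=|\A|$. With probability $m!/m^m$, the $m$ draws use distinct blocks. Given these blocks, $\sum_ic_i\Xi_i$ is uniform on a product of balls that contains a fixed cube centered at $0$. \qed

\subsection{Proof of Theorem~\ref{thm:tie}}

Put $\kappa_\pm=p_\pm\varphi_\pm$. In this proof, constants may depend on the model.

(i) Exactly one arm is greedy in each round, so the two diagonal blocks of $H_s(\theta)$ sum to $(\kappa_++\kappa_-)\Gamma$. They are bounded functions of $\theta$, and swapping the blocks of $\theta$ exchanges them. Swapping the blocks of a run produces a run from the swapped initial point. By Proposition~\ref{prop:forget}, applied between times $\lfloor s/2\rfloor$ and $s$, the law of $\theta_s$ is therefore within total variation $o(1)$ of its swap. Hence $\bar H_t\to\frac12(\kappa_++\kappa_-)I_2\otimes\Gamma$.

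Similarly, $\E_{s,\theta}\,g_sg_s^\top$ is block diagonal with blocks $\sigma^2\E[\pi_aw_a^2XX^\top]+\mathcal O(\|\delta\|^2)$. The same argument gives $\bar S_t\to\frac12\sigma^2(p_+\varphi_+^2+p_-\varphi_-^2)I_2\otimes\Gamma$. Now apply Theorem~\ref{thm:main}(i).

(ii) Since $\theta^{*(0)}=\theta^{*(1)}$, the greedy arm maximizes $X^\top\delta^{(a)}$. The two intercept coordinates of $G_s(\theta)$ therefore sum to
\[
\E_X\Big[\kappa_+\max_aX^\top\delta^{(a)}+\kappa_-\min_aX^\top\delta^{(a)}\Big]
=\frac{\kappa_++\kappa_-}2\,v^\top\delta+\frac{\kappa_+-\kappa_-}2\,|\delta^{(0)}-\delta^{(1)}|_X,
\]
where $|y|_X=\E|X^\top y|$ is a norm on $\R^p$. Set $\theta=\theta_{s-1}$, take expectations, and average over $s\le t$. By \eqref{eq:sumg},
\begin{equation}\label{eq:bias}
v^\top(\E\bar\theta_t-\theta^*)=-\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}\cdot\frac1t\sum_{s=0}^{t-1}\E|\delta_s^{(0)}-\delta_s^{(1)}|_X+\mathcal O(t^{\alpha/2-1}).
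\end{equation}
The $s$-th summand is at most $C\sqrt{\eta_{s+1}}$ by Lemma~\ref{lem:mom}.

For a lower bound, let $s$ be large. With probability at least $1/2$, $\|\delta_{s-b_s}\|\le R_0\sqrt{\eta_s}$. Apply Lemma~\ref{lem:steer} along the segment from $\delta_{s-b_s}/\sqrt{\eta_s}$ to $3e$, where $e$ is a unit vector in block $0$. With probability at least $c$, we obtain $\|\delta_s^{(0)}-\delta_s^{(1)}\|\ge\sqrt{\eta_s}$. So the summand is at least $c\sqrt{\eta_s}$, and \eqref{eq:bias} has exact order $t^{-\alpha/2}$. The last claim follows because $V_t\preceq CI$ and $\alpha<1$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

In this appendix, $(Z_k)$ is any time-inhomogeneous Markov chain on $\R^d$ with Borel kernels. We write $D=Z_{k+1}-Z_k$, and $\E_{k,z}$ now denotes expectation given $Z_k=z$. Constants depend only on $d$ and on the parameters in the statement of each lemma.

\begin{lemma}\label{lem:tube}
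Let $L\ge1$, $T\le L\rho^2$, $Z_0=\gamma_0$, and $\|\gamma_{k+1}-\gamma_k\|\le L/\rho$ for $k<T$. Suppose that, whenever $k<T$ and $\|z-\gamma_k\|<\rho$,
\[
\|\E_{k,z}D\|\le L/\rho,\qquad\E_{k,z}\|D\|^3\le L,\qquad\Cov_{k,z}(D)\succeq I/L.
\]
There are $\rho_0,c>0$, depending only on $d$ and $L$, such that $\rho\ge\rho_0$ implies $\PP(\|Z_k-\gamma_k\|<\rho\text{ for all }k\le T)\ge c$.
\end{lemma}

\begin{proof}
Let $V_k=(Z_k-\gamma_k)/\rho$ and $\psi(v)=(1-\|v\|^2)_+^4$, a compactly supported $C^3$ function. If $b=1-\|v\|^2>0$, then $\nabla\psi=-8b^3v$ and $\nabla^2\psi=48b^2vv^\top-8b^3I$. Taylor's formula gives
\[
\E[\psi(V_{k+1})\mid V_k=v]-\psi(v)\ge\rho^{-2}\big(24b^2(1-b)/L-Cb^3\big)-C\rho^{-3}.
\]
The bracket is bounded, and it is nonnegative for small $b$. So it is at least $-\lambda b^4=-\lambda\psi(v)$ for a constant $\lambda$. Put $a_k=\E[\psi(V_k);\|V_i\|<1\text{ for all }i\le k]$. As $\psi$ vanishes outside the unit ball, $a_{k+1}\ge(1-\lambda\rho^{-2})a_k-C\rho^{-3}$. Since $a_0=1$, we get $a_T\ge e^{-2\lambda L}-CL/\rho$ for large $\rho$. The probability in the statement is at least $a_T$.
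\end{proof}

\begin{lemma}[A discrete Krylov--Safonov estimate]\label{lem:ks}
Let $L,R\ge1$, and let $n$ be a power of two. Suppose that, whenever $0\le k<2n^2$ and $|z|_\infty\le(R+2)n$,
\begin{equation}\label{eq:ks}
\|\E_{k,z}D\|\le L/n,\qquad\E_{k,z}\|D\|^3\le L,\qquad\PP_{k,z}(D\in\cdot)\ge L^{-1}\Leb(\cdot\cap[-4,4]^d).
\end{equation}
There are $n_0,c>0$, depending only on $d,L,R$, with the following property. If $n\ge n_0$, the laws of $Z_{2n^2}$ from any two starting points in $[-Rn,Rn]^d$ are at total variation distance at most $1-c$.
\end{lemma}

\begin{proof}
Fix a Borel set $F$, and let $u(k,z)=\PP_{k,z}(Z_{2n^2}\in F)$. Then $u\ge0$ and $u(k,z)=\E_{k,z}u(k+1,z+D)$.

For $r=1,2,4,\dots$, a \emph{box} of size $r$ is a set
\[
\{ir^2,\dots,(i+1)r^2-1\}\times(rj+[0,r)^d),\qquad i\in\mathbb Z,\ j\in\mathbb Z^d.
\]
Any two boxes are nested or disjoint. The \emph{parent} of a box is the box of twice its size that contains it. A box of size $1$ is a \emph{cell}, and a box of size $r$ has $r^{d+2}$ cells. For $M>0$, call a cell \emph{$M$-low} if $u\le M$ at some point of it. Let $Q_0=\{n^2,\dots,2n^2-1\}\times[0,n)^d$. In Steps 1 and 2, $Q\subset Q_0$ is a box of size $r$, with first time $k_0$ and spatial center $y_0$.

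\medskip\noindent\textbf{Step 1: one low point produces many low cells.}
\emph{Let $r\ge2$, $k_1=k_0+r^2/2$ and $\rho=r/8$. Suppose that $u(k_1,z_1)\le M$ for some $z_1$ with $\|z_1-y_0\|\le\rho$. Then at least a fraction $c_1$ of the cells of $Q$ are $3M$-low, where $c_1\in(0,1/2]$ depends only on $d$ and $L$.}

Put $a=M/\rho^2$. For $\|y-z_1\|\le\rho$ and $s\in(2\rho^2,3\rho^2]$, define
\[
\Pi_{y,s}(k,z)=a\big(s-(k-k_1)-\|z-y\|^2\big).
\]
Then $\Pi_{y,s}(k_1,z_1)>M\ge u(k_1,z_1)$. Let $k$ be the last time in $[k_1,2n^2]$ at which $u(k,z)<\Pi_{y,s}(k,z)$ for some $z$, and choose such a $z$. Since $u\ge0$, we have $k-k_1<3\rho^2$ and $\|z-y\|<2\rho$. So $(k,z)\in Q$ and $u(k,z)<3M$. Assign to $(y,s)$ the $3M$-low cell $\{k\}\times I$ that contains $(k,z)$.

By the choice of $k$, $u-\Pi_{y,s}\ge0$ everywhere at time $k+1$. Also, as $\|z-y\|\le n$,
\[
\E_{k,z}(u-\Pi_{y,s})(k+1,z+D)\le a\big(1+\E_{k,z}\|D\|^2+2\langle z-y,\E_{k,z}D\rangle\big)\le Ca.
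\]
The minorization in \eqref{eq:ks} now gives $\int_I|u-\Pi_{y,s}|(k+1,x)\,dx\le Ca$.

Suppose that $(y,s)$ and $(y',s')$ are assigned the same cell. Then the affine function $(\Pi_{y,s}-\Pi_{y',s'})/a$ has $L^1(I)$ norm at most $C$. Its gradient and its value at the center $x_I$ of $I$ are therefore bounded:
\[
\|y-y'\|\le C,\qquad\big|(s-\|x_I-y\|^2)-(s'-\|x_I-y'\|^2)\big|\le C.
\]
The map $(y,s)\mapsto(y,s-\|x_I-y\|^2)$ preserves volume. So the parameters assigned to one cell lie in a set of volume at most $C$. The set of all parameters has volume $cr^{d+2}$, and the claim follows.

\medskip\noindent\textbf{Step 2: low values propagate forward.}
\emph{For $\kappa\ge2$ there are $r_\kappa,C_\kappa\ge2$ with the following property. Suppose that $k\ge0$, $|z|_\infty\le Rn$, $u(k,z)\le M$, $1\le k_0-k\le\kappa r^2$ and $|z-y_0|_\infty\le\kappa r$. If $r\ge r_\kappa$ or $|z-y_0|_\infty\le2r$, then at least a fraction $c_1$ of the cells of $Q$ are $C_\kappa M$-low.}

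First let $r\ge r_\kappa$. Apply Lemma~\ref{lem:tube}, with $\rho=r/8$, to the segment from $(k,z)$ to $(k_1,y_0)$. Its covariance hypothesis follows from the minorization. If $r_\kappa$ is large enough, then $\|Z_{k_1}-y_0\|<\rho$ with probability at least $c_\kappa$. Since $\E_{k,z}u(k_1,Z_{k_1})\le M$, some $z_1$ in this ball has $u(k_1,z_1)\le M/c_\kappa$. Step 1 applies.

Now let $r<r_\kappa$ and $|z-y_0|_\infty\le2r$. At least half of the cells of $Q$ have a time $k'\ge k_0+\lfloor r^2/2\rfloor$. For such a cell, $T=k'-k\ge r$, and its center is within $3T$ of $z$ in the maximum norm. Divide the segment from $z$ to this center into $T$ equal parts, and center a unit cube at the end of each part. By the minorization, the chain visits these cubes in turn with probability at least $L^{-T}$. So the cell is $L^TM$-low, and $T\le(\kappa+1)r_\kappa^2$.

\medskip\noindent\textbf{Step 3: most cells are low.}
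\emph{There is $C^*$ such that, if $n\ge n_0$, $|z|_\infty\le Rn$ and $u(0,z)<M_0$, then more than half of the cells of $Q_0$ are $C^*M_0$-low.}

Choose an integer $l\ge1$ with $(1-c_1)(l+1)/l\le1-c_1/2$. Choose a power $\epsilon$ of $1/2$ with $l\epsilon^2\le c_1/10$. Apply Step 2 from $(0,z)$ with $\kappa=(R+1)/\epsilon^2$, taking $n_0\ge r_\kappa/\epsilon$. With $M_1=C_\kappa M_0$, every box in $Q_0$ of size at least $\epsilon n$ has at least a fraction $c_1$ of $M_1$-low cells.

Let $f(M)$ be the fraction of cells of $Q_0$ that are not $M$-low, and let $C'=C_{4(l+1)}$. We claim that
\begin{equation}\label{eq:decay}
f(C'M)\le(1-c_1/2)f(M)+c_1/10\qquad\text{for }M\ge M_1.
\end{equation}
Call a box in $Q_0$ \emph{bad} if less than a fraction $c_1$ of its cells are $C'M$-low. Bad boxes have size less than $\epsilon n$, and every cell that is not $C'M$-low is a bad box. Consider the parents of the maximal bad boxes, and let $\{Q_i\}_{i\ge1}$ be the maximal ones among these parents. They are disjoint, they are not bad, they have size at most $\epsilon n$, and they cover all bad cells. With $|\cdot|$ counting cells,
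\begin{equation}\label{eq:cover1}
f(C'M)\,|Q_0|\le(1-c_1)\Big|\bigcup_{i\ge1}Q_i\Big|.
\end{equation}
Let $Q_i^-$ be the union of the $l$ time translates of $Q_i$ that immediately precede it. It contains no point where $u\le M$. Otherwise Step 2, with $\kappa=4(l+1)$ and $|z-y_0|_\infty\le2r$, would show that no child of $Q_i$ is bad. Also, $Q_i^-$ extends at most $l\epsilon^2n^2$ time steps before $Q_0$. Thus
\begin{equation}\label{eq:cover2}
\Big|\bigcup_{i\ge1}Q_i^-\Big|\le\big(f(M)+l\epsilon^2\big)|Q_0|.
\end{equation}
To compare the two unions, fix a spatial unit cube and consider the time sections over it. Let $[b,b')$ be a maximal integer interval of the section of $\bigcup_iQ_i^-$. If the section of $Q_i^-$ lies in $[b,b')$, then the section of $Q_i$ lies in $[b,\,b'+\lfloor(b'-b)/l\rfloor)$. Summing over intervals and cubes gives $|\bigcup_iQ_i|\le\frac{l+1}l|\bigcup_iQ_i^-|$. With \eqref{eq:cover1} and \eqref{eq:cover2}, this proves \eqref{eq:decay}.

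Iterating \eqref{eq:decay} gives $f((C')^jM_1)\le(1-c_1/2)^j+1/5$. This is less than $1/2$ for a fixed $j$.

\medskip\noindent\textbf{Step 4: conclusion.}
Let $z,z'\in[-Rn,Rn]^d$, $M_0>u(0,z)$ and $M_0'>1-u(0,z')$. Apply Step 3 to $u$, and also to $1-u$, which corresponds to the set $F^c$. Some cell $\{k\}\times I$ of $Q_0$ then has points $x,x'\in I$ with $u(k,x)\le C^*M_0$ and $1-u(k,x')\le C^*M_0'$. By the minorization,
\[
C^*(M_0+M_0')\ge\frac1L\int_Iu(k+1,y)\,dy+\frac1L\int_I\big(1-u(k+1,y)\big)\,dy=\frac1L.
\]
Letting $M_0\downarrow u(0,z)$ and $M_0'\downarrow1-u(0,z')$ gives $u(0,z')-u(0,z)\le1-1/(LC^*)$. Since $F$ was arbitrary, the lemma follows.
\end{proof}

\end{document}
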